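# Lower bounds for the smoothed analysis of low-rank semidefinite programs in penalty form

Claude

*Autonomous unpublished manuscript*

**Abstract.** For almost every cost matrix, the rank-$k$ Burer–Monteiro factorization of a semidefinite program (SDP) with $m$ constraints has no spurious second-order stationary point once $k(k+3)/2>m$. Smoothed analysis extends such statements to approximate stationary points, but only at larger ranks. We show, for the quadratic penalty formulation, that some loss is unavoidable. For $m=k(k+3)/2-1$, we construct an SDP whose Gaussian perturbation almost surely has no spurious second-order point, yet with high probability has a suboptimal point that meets both stationarity conditions to accuracy $\exp(-\Omega(\sqrt k))$. For $k(k+1)/2=(1+\eta)m$ and a Hessian tolerance polynomially above the noise level, we show that the gradient tolerance must be $n^{-\Omega(1/\eta)}$, where $n$ is the matrix size. This matches the exponent in the upper bound of Cifuentes and Moitra up to a constant factor.

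## 1 Introduction

Low-rank factorization is a standard way to solve large SDPs. Given symmetric $n\times n$ matrices $C,A_1,\dots,A_m$, write $\mathcal A(X)_i=\langle A_i,X\rangle$ and consider

$$\min_{X\succeq0}\ \langle C,X\rangle\quad\text{subject to}\quad\mathcal A(X)=b.\tag{1}$$

Burer and Monteiro [5] substitute $X=UU^T$ with $U\in\mathbb R^{n\times k}$. Bhojanapalli, Boumal, Jain and Netrapalli [3] combine this substitution with a quadratic penalty and a random perturbation of the cost:

$$F(X)=\langle C+G,X\rangle+\mu\|\mathcal A(X)-b\|^2,\qquad L(U)=F(UU^T).\tag{2}$$

Here $G$ is symmetric, with independent entries $G_{ij}\sim\mathcal N(0,\sigma^2)$ for $i\le j$.

Call $U$ an *$(\epsilon,\delta)$-SOSP* if $\|\nabla L(U)\|\le\epsilon$ and $\nabla^2L(U)\succeq-\delta I$. (In [3], $\delta$ is written $\gamma\sqrt\epsilon$, with $\gamma$ free.) An exact second-order stationary point (SOSP) has $\epsilon=\delta=0$. Let $\tau(k)=k(k+1)/2$, and let $\tilde X$ minimize $F$ over $X\succeq0$.

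Two kinds of guarantee are proved in [3]. If $\tau(k)>m$, which is the Barvinok–Pataki bound [1, 12], then almost surely every exact SOSP is optimal. If the SDP is compact and $k$ is larger by a logarithmic factor, then with high probability every $(\epsilon,\delta)$-SOSP satisfies

$$F(UU^T)-F(\tilde X)\le\delta\operatorname{Tr}\tilde X+\tfrac12\epsilon\|U\|,\tag{3}$$

provided that, for an absolute constant $c_0$,

$$\epsilon^2\le\frac{\delta k^2\sigma^2}{32c_0n\mu\|\mathcal A\|^2}.\tag{4}$$

One may hope that a guarantee of the second kind, with polynomial tolerances, holds at every rank where exact SOSPs are typically optimal. We show that it does not. The bad cost matrices form a null set, but this set can have so many sheets that a random cost lies superpolynomially close to one of them.

### 1.1 Main results

- Exact SOSPs are typically optimal as soon as $\tau(k)+k>m$. At $m=\tau(k)+k-1$, we give a compact SDP with polynomially bounded data whose perturbation has, with high probability, an $(\epsilon,\epsilon)$-SOSP with optimality gap at least 1 and $\epsilon=\exp(-\Omega(\sqrt k))$. Thus no polynomial choice of the two tolerances works throughout the generic range (Theorem 1).
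- For $m<\tau(k)\le2m$, we show that (3) can fail with gradient tolerance $n^{-\Omega(m/(\tau(k)-m))}$, and that this exponent is sharp up to a constant. In particular, for a small absolute $\eta_0>0$, the rank condition of [3, Theorem 4] cannot be replaced by $\tau(k)\ge(1+\eta_0)m$ (Theorem 2 and Corollary 1).

### 1.2 Prior work

**Positive results.** Boumal, Voroninski and Bandeira [4] proved generic optimality of exact SOSPs for smooth constrained problems when $\tau(k)>m$. Waldspurger and Waters [16] weakened the condition to $\tau(k)+k>m$. Smoothed guarantees began with [3] and with Pumir, Jelassi and Boumal [13]. Cifuentes and Moitra [6] reached $\tau(k)=(1+\eta)m$ for the constrained formulation, with tolerances whose exponent grows like $1/\eta$.

**Counterexamples.** Spurious local minima can occur on an open set of costs when $\tau(k)+k\le m$ [16]. At larger ranks, spurious points were constructed in [3, Theorem 1] and, for Max-Cut, by O'Carroll, Srinivas and Vijayaraghavan [11]. Those results concern unperturbed costs in a null set. We know of no earlier superpolynomial lower bound on precision that survives a full Gaussian perturbation of the cost at a rank with $\tau(k)+k>m$.

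**Techniques.** Our probabilistic step is a second-moment argument of the kind used for number partitioning [10]. The first construction uses expander codes [14, 15], whose distance has a low-degree sum-of-squares proof, as observed in [9]. It also uses Hrubeš's subquadratic solution to Hurwitz's sum-of-squares problem [8]. We prove the versions of these tools that we need.

### Notation

The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for matrices, and the operator norm for $\mathcal A$. The spectral norm is $\|\cdot\|_2$. We write $\mathrm{poly}$ for a quantity at most $n^{O(1)}$, with an absolute exponent, and we assume throughout that $n$ is large and $k\le n$.

We identify symmetric matrices with quadratic forms. Put $r=\mathcal A(UU^T)-b$, $S=C+G+2\mu\mathcal A^*(r)$ and $\dot X=U\dot U^T+\dot UU^T$. Then

$$\nabla L(U)=2SU,\qquad\nabla^2L(U)[\dot U,\dot U]=2\langle S,\dot U\dot U^T\rangle+2\mu\|\mathcal A(\dot X)\|^2.\tag{5}$$

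Our examples have $\mu=1/2$, and one of their $m$ constraints fixes $\operatorname{Tr}X$. Splitting its penalty into two equal terms gives the compact formulation of [3] without changing $L$.

## 2 Two positive results in penalty form

We first record the statements against which our examples should be read. They adapt arguments of [16] and [6], respectively, to problem (2). Proofs are in Appendix A.

**Proposition 1.** *If $\tau(k)+k>m$, then almost surely $UU^T$ minimizes $F$ for every exact SOSP $U$.*

**Proposition 2.** *Let $\tau(k)>m$ and $R\ge\sigma$, and suppose $\tilde X$ exists. With probability $1-O(n^{-2})$, every $(\epsilon,\delta)$-SOSP with $\|2\mu\mathcal A^*(r)\|\le R$ satisfies (3), provided that*

$$\epsilon\le\frac{\sigma\sqrt\delta}{\sqrt{2\mu}\,\|\mathcal A\|}\Big(\frac{\sigma}{n^5R}\Big)^{\tau(k)/(\tau(k)-m)}.$$

## 3 Many degenerate points defeat a random perturbation

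Both examples follow one plan. We append *auxiliary* constraints $\mathcal A'$, with residue $r'$, to obtain an operator $\mathcal A^+=(\mathcal A,\mathcal A')$ and an objective

$$L^+=L+\tfrac12\|r'\|^2.$$

At $G=0$, the function $L^+$ has many nondegenerate stationary points $U_s$, all with $r'=0$. Each moves smoothly with $G$, and remains nearly stationary for $L$ if a certain vector $\Phi_s(G)\in\mathbb R^D$ is small. We then show that some $\Phi_s(G)$ is very small. Proofs for this section are in Appendix B.

**Lemma 1.** *Let $\kappa\ge n$ bound the norms of the data of $L^+$. Let $U_0$ be stationary at $G=0$, with singular values in $[1/\kappa,\kappa]$. Let $H=\nabla^2L^+(U_0)$ and $\mathcal H=\{\dot U:U_0^T\dot U\text{ is symmetric}\}$, and suppose $\|H\dot U\|\ge\|\dot U\|/\kappa$ on $\mathcal H$. Then, for some $\kappa'=\kappa^{O(1)}$, there is a smooth family of stationary points $U(G)$ of $L^+$, defined for $\|G\|\le1/\kappa'$, such that:*

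1. *$U(0)=U_0$, and the first two derivatives of $U(\cdot)$ are bounded by $\kappa'$;*
2. *the derivative at $0$ is $G\mapsto-2H^{-1}(GU_0)$, and it maps onto $\mathcal H$ with a right inverse of norm at most $\kappa'$;*
3. *if $H$ is positive definite on $\mathcal H$, then $U(G)$ is an exact SOSP of $L^+$.*

The next condition makes the different $s$ behave like independent trials.

**Definition 1.** A finite family of subspaces $K_s\subset\mathbb R^n$, with orthogonal projectors $\Pi_s$, is *$\lambda$-spread* if, for uniformly random $s$,

$$\mathbb E_s\exp(\lambda\langle Q,\Pi_s\rangle)\le2\qquad\text{for all }Q\succeq0\text{ with }\operatorname{Tr}Q\le1.$$

**Lemma 2.** *Let $(K_s)$ be $\lambda$-spread and let $\kappa\ge n$. For each $s$, let $\Phi_s$ be a smooth map from $\{\|G\|\le1/\kappa\}$ to $\mathbb R^D$, with $\Phi_s(0)=0$ and second derivative bounded by $\kappa$. Suppose its derivative at $0$ has $D$ singular values in $[1/\kappa,\kappa]$ and depends on $G$ only through $G\Pi_s$. If $\sigma\le\kappa^{-8}$, then with probability $1-O(1/\log n)$ we have $\|G\|\le3n\sigma$ and*

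$$\min_s\|\Phi_s(G)\|\le\kappa^4\sigma\,e^{-\lambda/(400D)}.$$

The two constructions share some conventions. There is a fixed linear map $u:\mathbb R^n\to\mathbb R^k$ that is bijective on each $K_s$, and $U_s$ is the inverse of this bijection. Thus $U_s^TAU_s$ is the restriction of the form $A$ to $K_s$, written in the variable $u$, and its trace is $\langle A,U_sU_s^T\rangle$. Define

$$J(U)M=\mathcal A^+(UMU^T)\quad\text{for symmetric }M,\qquad J_s=J(U_s).$$

The adjoint $J_s^*$ sends a multiplier $y$ to the restriction of $(\mathcal A^+)^*y$ to $K_s$.

Every direction can be written as $\dot U=U_sZ+V$, where $u$ vanishes on the columns of $V$. Since $\mathcal H$ is orthogonal to $U_s\Omega$ for skew-symmetric $\Omega$,

$$\|\dot U\|\le\|V\|+\|U_s\|_2\,\|Z+Z^T\|\qquad(\dot U\in\mathcal H).\tag{6}$$

Finally, a *monomial* is one of the $\binom k2$ forms $u_au_b$ with $a<b$. For a monomial $B_i$, set $P_i(u)=\|u\|^2+B_i(u)$. This form has trace $k$ and is at least $\|u\|^2/2$.

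## 4 Smoothing fails at the generic threshold

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all large $k$. Let $m=\tau(k)+k-q$ with $1\le q\le\sqrt k$. There is a feasible, trace-constrained SDP with $m$ constraints, size $n=O(k^{5/2})$ and data of norm at most $k^{c_1}$ with the following property. For every $0<\sigma\le k^{-c_1}$, with probability $1-O(1/\log k)$, problem (2) has an $(\epsilon,\epsilon)$-SOSP $U$ with*

$$\epsilon=k^{c_1}\sigma\,e^{-c_2\sqrt k/q},\qquad F(UU^T)-F(\tilde X)\ge1,\qquad\|U\|,\ \operatorname{Tr}\tilde X\le k^{c_1}.$$

By Proposition 1, the same problem almost surely has no spurious exact SOSP. For $q=o(\sqrt k/\log k)$ and inverse-polynomial $\sigma$, however, no inverse-polynomial tolerances certify near-optimality.

In this construction $D=q(k+1)$, so we need $2^h$ spurious points with $h\gg k$. Each needs a matrix $S$ with only one negative eigenvalue, and constraints that block the negative direction in all $k$ columns. Direct constructions spend about $h^2$ constraints on the first task and $hk$ on the second, whereas only about $k^2/2$ are available. The next two lemmas reduce these costs.

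**Lemma 3.** *For every large integer $v$ there are $v\le h\le d=O(v)$, a set $\mathcal S\subset\{\pm1\}^d$, a probability vector $\nu\in\mathbb R^d$, and quadratic forms $N_0,\dots,N_d$ in $(x_0,\xi)\in\mathbb R\times\mathbb R^d$ with coefficients $O(v)$, such that:*

1. *for uniform $s\in\mathcal S$, each $s_i$ has mean zero and $(s_1,\dots,s_h)$ is uniform on $\{\pm1\}^h$;*
2. *$N_i(1,s)=0$ for all $i$ and all $s\in\mathcal S$;*
3. *for $s\in\mathcal S$, the form $N_0+\sum_is_iN_i$ depends only on $\xi'=\xi-x_0s$, and is at least $2\|\xi'\|^2-O(v)\,\ell_s(\xi')^2$, where $\ell_s(\xi')=\sum_i\nu_is_i\xi'_i$.*

**Lemma 4** (after Hrubeš [8]). *Let $d=O(k^{3/2})$ and let $\nu\in\mathbb R^d$ be a probability vector. There are $p=o(k^2)$ and linear maps $\Psi,\Theta:\mathbb R^d\to\mathbb R^{p\times k}$ of norm $k^{O(1)}$ such that*

$$\Psi(\xi)^T\Theta(\xi)=\Big(\sum_i\nu_i\xi_i^2\Big)I_k\qquad\text{for all }\xi.$$

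**The construction.** Apply these lemmas with $v=\lceil k^{3/2}\rceil$. The variables are

$$u\in\mathbb R^k,\qquad\xi\in\mathbb R^d,\qquad g\in\mathbb R^{d\times k}\text{ with rows }g_i,\qquad w\in\mathbb R^{k\times k}.$$

The standard coordinates of $\mathbb R^n$ are $u$, $\xi$, $w$, the $g_i$ with $i>h$, and the scaled rows $k^2g_i$ with $i\le h$. The scaling serves only to make the following subspaces spread. For $s\in\mathcal S$, let

$$K_s=\{\xi=u_1s,\ g=su^T,\ w=0\}.$$

Choose distinct monomials $B_1,\dots,B_d$ and $u_{a_1}u_{b_1},\dots,u_{a_p}u_{b_p}$. Write $P_i(\cdot,\cdot)$ for the symmetric bilinear form of $P_i$, and put $\Psi[g]=\sum_i\Psi(e_i)g_i$. The cost is

$$C=N_0(u_1,\xi)-\|\xi\|^2-du_1^2+\frac1{2k}\sum_{i=1}^d\big(P_i(g_i)+P_i(u)\big)+\|w\|^2.$$

For $(z,\beta)\in\mathbb R^k\times\mathbb R^p$, define two quadratic forms, each linear in $(z,\beta)$:

$$\begin{aligned}T_{z,\beta}&=\langle u_1\Psi[g]-\Psi(\xi)u,\ \beta\rangle-\langle\Psi[g],\ \Theta(\xi)z\rangle+u_1\langle u,z\rangle,\\ T'_{z,\beta}&=\sum_{j=1}^p\Big(\beta_ju_{a_j}-\big(\Theta(ge_{a_j})z\big)_j\Big)u_{b_j}+u^Twz.\end{aligned}$$

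Let $\Lambda$ be a large fixed power of $k$. The operator $\mathcal A^+$ consists of four groups:

- (a) $A_i=N_i(u_1,\xi)+2u_1\xi_i-P_i(g_i,u)/k$ for $1\le i\le d$, with right-hand side $0$;
- (b) $\Lambda T_{z,\beta}+T'_{z,\beta}$ for the $k+p$ standard basis vectors $(z,\beta)$, with right-hand side $0$;
- (c) $u_2^2,\dots,u_k^2$ with right-hand side $1$, and the trace with right-hand side $\|U_s\|^2$, which does not depend on $s$;
- (d) the $\binom k2-d-p$ unused monomials, with right-hand side $0$.

These are $\tau(k)+k$ constraints. Declare $q$ members of group (d) auxiliary. The other $m$ constraints define the SDP. Appendix C proves the two lemmas and the theorem.

## 5 Above the Barvinok–Pataki bound: rank against precision

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all large $m$. Let $m<\tau(k)\le2m$, $n\ge m^{10}$ and $0<\sigma\le n^{-c_1}$. There is a feasible, trace-constrained SDP of size $n$ with $m$ constraints, $\|C\|_2=1$ and $\|\mathcal A\|,\|b\|\le n^{c_1}$ with the following property. With probability $1-O(1/\log n)$, problem (2) has an $(\epsilon,\delta)$-SOSP $U$ with*

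$$\delta=n^{c_1}\sigma,\qquad\epsilon=\delta\,n^{-c_2m/(\tau(k)-m)},$$

$$F(UU^T)-F(\tilde X)\ge\tfrac1{10}\big(1+\operatorname{Tr}\tilde X+\|U\|^2\big).$$

Such a point violates (3) whenever both tolerances are at most $1/10$. For inverse-polynomial $\sigma$, the trace constraint gives a polynomial bound $R$ in Proposition 2, by [3, Lemma 4]. Combining the two results gives the following.

**Corollary 1.** *In the range of Theorem 2, fix $\sigma=n^{-c_1-1}$ and $\delta\in[1/n,1/10]$. Over SDPs whose data and residues are bounded by a sufficiently large fixed power of $n$, the largest gradient tolerance that guarantees (3) with probability at least $1/2$ is*

$$\epsilon=n^{-\Theta(m/(\tau(k)-m))}.$$

The tolerance is therefore polynomial exactly when $\tau(k)\ge(1+\Omega(1))m$, and it is $n^{-\Theta(m)}$ when $\tau(k)=m+1$. When $\tau(k)/m-1$ is a small enough constant, the point of Theorem 2 satisfies (4) and violates (3).

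**The construction.** We describe a model problem with a parameter $\Lambda\ge1$, and then rescale it. Let $h=m-2k$, $t=\lfloor\sqrt n\rfloor$ and $D=\tau(k)-m$. The coordinates are a scalar $x$, vectors $v_{ij}\in\mathbb R^k$ for $i\le h$ and $j\le t$, and a padding vector $w$. Put $u=\sum_jv_{1j}$. For $s\in\{1,\dots,t\}^h$, let

$$K_s=\{x=0,\ w=0,\ v_{i,s_i}=u,\ v_{ij}=0\text{ for }j\ne s_i\}.$$

Split the monomials into $B_1,\dots,B_h$, then $B'_1,\dots,B'_k$, and $D$ others. The $m$ constraints are:

- (a) $A_i=\sum_j(j/k)P_i(v_{ij})$ for $i\le h$, with right-hand side $1$;
- (b) $4xu_a+B'_a(u)$ for $a\le k$, with right-hand side $0$;
- (c) $u_2^2,\dots,u_k^2$ with right-hand side $1$, and $x^2/\Lambda^2+\sum_{i,j}\|v_{ij}\|^2+\|w\|^2$ with right-hand side $hk$.

The $D$ remaining monomials, with right-hand side $0$, are auxiliary. Define

$$S_s=-x^2+\|w\|^2+\sum_{i\ge2}\Big\|\sum_jv_{ij}-u\Big\|^2+\sum_{i,j}(s_i-j)\frac jkP_i(v_{ij}),\tag{7}$$

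and take $C=S_{(1,\dots,1)}$.

The SDP of Theorem 2 uses $x/\Lambda$ as a coordinate in place of $x$, divides the cost by $\Lambda^2$, and divides the constraints by $\Lambda$. The last constraint in (c) then fixes the trace. Appendix D chooses $\Lambda$ and proves the theorem.

## 6 Conclusions and perspectives

Generic optimality of exact SOSPs does not imply a smoothed guarantee with polynomial tolerances. Theorem 1 separates the two at the threshold of Waldspurger and Waters. Theorem 2 shows that, for guarantees of the form (3), the trade-off between rank and precision obtained by the method of Cifuentes and Moitra is sharp.

The two theorems have different scope. Theorem 1 makes both tolerances superpolynomially small, but only when $m$ is close to $\tau(k)+k$. Theorem 2 covers a constant-factor range of ranks, but does not exclude guarantees that require a Hessian tolerance far below $\sigma$.

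Both results concern what approximate stationarity certifies. Neither shows that a particular algorithm reaches the bad points. The constraints were designed for the purpose, and we do not know whether Max-Cut or matrix completion behaves in the same way.

## A Proofs for Section 2

**Proof of Proposition 1.** Let $U$ be an exact SOSP for which $UU^T$ is not optimal. Rank-deficient SOSPs are optimal [3, Lemma 1], so $U$ has rank $k$. By convexity of $F$, there is an $x$ with $x^TSx<0$.

Consider the directions $\dot U=UM/2+xz^T$ with $M$ symmetric. There are $\tau(k)+k>m$ parameters, so some $(M,z)\ne0$ gives $\mathcal A(\dot X)=0$. By (5), the Hessian in this direction equals $2\|z\|^2x^TSx$, which forces $z=0$. Hence $\mathcal A(UMU^T)=0$ with $M\ne0$.

The pairs $(U,S)$ with $\operatorname{rank}U=k$ and $SU=0$ form a manifold. Map such a pair to the cost $S-2\mu\mathcal A^*(\mathcal A(UU^T)-b)$. Tangent vectors satisfy $U^T\dot SU=0$, so at our pair the range of the differential is orthogonal to $UMU^T\ne0$. Thus $C+G$ is a critical value, and Sard's theorem finishes the proof. ∎

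**Proof of Proposition 2.** We use the tube bound of [2], as stated in [6, Theorem 3.10]. Let a real variety in $\mathbb R^N$ have codimension $c$ and be defined by polynomials of degree at most $n$. A uniform point of a ball of radius $\varrho$ lies within distance $\vartheta$ of it with probability at most $4e(4Nn\vartheta/\varrho)^c$, provided $\varrho/\vartheta\ge(4n+1)N$.

In the coordinates $(G_{ij})_{i\le j}$, the law of $G$ is a mixture of uniform laws on balls, with radius distributed as $\sigma\chi_{N+2}$ and $N=\tau(n)$. The radius is at least $\sigma$ with probability $1-O(n^{-2})$. Matrices of corank at least $k$ form a variety of codimension $\tau(k)$.

Let $\vartheta=\sigma(\sigma/(n^5R))^{\tau(k)/(\tau(k)-m)}$. Take a $\vartheta$-net of the radius-$R$ ball in the range of $\mathcal A^*$, and apply the tube bound at distance $2\vartheta$ for each net point. Outside an event of probability

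$$4e\,(3R/\vartheta)^m(8n^3\vartheta/\sigma)^{\tau(k)}\le4e\,(24/n^2)^{\tau(k)},$$

every admissible $S$ is at distance at least $\vartheta$ from the variety. Then $\epsilon/2\ge\|SU\|\ge\vartheta\,\sigma_k(U)$, so $\sigma_k(U)^2\le\delta/(8\mu\|\mathcal A\|^2)$. By [3, Lemma 3], an $(\epsilon,\delta)$-SOSP with this property satisfies (3). ∎

## B Proofs for Section 3

**Proof of Lemma 1.** The function $L^+$ is invariant under right multiplication by orthogonal matrices. So its gradient at $U$ is orthogonal to $\mathcal V_U=\{U\Omega:\Omega^T=-\Omega\}$, and at a stationary point its Hessian annihilates $\mathcal V_U$. In particular, $H$ preserves $\mathcal H=\mathcal V_{U_0}^\perp$.

All derivatives of the polynomial $L^+$ are $\kappa^{O(1)}$ near $U_0$. For $\|G\|\le\kappa^{-O(1)}$, the map

$$W\mapsto W-H^{-1}\operatorname{Proj}_{\mathcal H}\nabla L^+(U_0+W)$$

is therefore a contraction of a ball of radius $\kappa^{-O(1)}$ in $\mathcal H$. We choose the ball so that the restricted Hessian stays within $1/(2\kappa)$ of $H$. The fixed point defines $U(G)=U_0+W$. Implicit differentiation gives the derivative bounds and the formula in item 2.

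If $\|U-U_0\|<1/\kappa$, then $\langle U\Omega,U_0\Omega\rangle>0$ for $\Omega\ne0$, so $\mathcal H\oplus\mathcal V_U$ is the whole space. Stationarity, and positive semidefiniteness of the Hessian, therefore extend from $\mathcal H$ to all directions.

Finally, for $Y\in\mathcal H$, the symmetric matrix

$$G=YU_0^\dagger+(YU_0^\dagger)^T-(U_0^\dagger)^TU_0^TYU_0^\dagger$$

solves $GU_0=Y$. This gives the right inverse. ∎

**Proof of Lemma 2.** *Normalization.* Let $\omega=(G_{ij}/\sigma)_{i\le j}$, a standard Gaussian vector in $\mathbb R^N$ with $N\le n^2$. Multiply $\Phi_s/\sigma$ by a matrix which, like its inverse, has spectral norm at most $2\kappa$, to obtain

$$f_s(\omega)=W_s\omega+\zeta_s(\omega).$$

Here $W_s$ has orthonormal rows, $\zeta_s(0)=0$, and $\zeta_s$ has Lipschitz constant $O(\kappa^2n\sigma)\le n^{-4}$ on the ball $\|\omega\|\le2n$. Extend $\zeta_s$ to $\mathbb R^N$ by composing with the projection onto this ball.

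Let $\rho=e^{-\lambda/(400D)}$. If $\rho\ge1/n$, the claim follows from $\|f_s\|\le3n$ on the ball. Assume from now on that $\rho<1/n$, that is, $\lambda>400D\log n$. It suffices to show that one of the events

$$\mathcal E_s=\{\|f_s(\omega)\|\le\rho,\ \|\omega\|\le2n\}$$

occurs with probability $1-O(1/\log n)$.

*Comparison with linear maps.* Let $W$ have full row rank and singular values at least $1/2$. Let $\zeta$ be $2n^{-4}$-Lipschitz with $\|\zeta\|\le4n^{-3}$. Then $\Xi(\omega)=\omega+W^\dagger\zeta(\omega)$ is a bi-Lipschitz bijection, and $W\Xi(\omega)=W\omega+\zeta(\omega)$.

Its Jacobian is $1+O(n^{-2})$, and it moves points by $O(n^{-3})$. So it changes the Gaussian measure of subsets of the ball of radius $3n$ by a factor $1+O(n^{-2})$. Up to such factors, for every measurable set $E$,

$$\Pr[W\omega\in E,\ \|\omega\|\le2n-1]\ \le\ \Pr[W\omega+\zeta(\omega)\in E,\ \|\omega\|\le2n]\ \le\ \Pr[W\omega\in E].\tag{8}$$

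*First moment.* Let $\pi_0=\Pr[\|W_s\omega\|\le\rho]$. The component of $\omega$ in $\ker W_s$ is independent of $W_s\omega$, so (8) gives $\Pr[\mathcal E_s]=(1+O(1/n))\pi_0$. Inscribing a cube in the ball and using $D\le n^2$ gives

$$\pi_0\ge(\rho/(3n))^D\ge\rho^{3D}=e^{-3\lambda/400}.$$

*Correlations.* Put $\Gamma=W_sW_{s'}^T$, and let $y,y'\in\mathbb R^D$ be unit vectors. Write $y^TW_s\omega=\langle Y,G\rangle/\sigma$ and $y'^TW_{s'}\omega=\langle Y',G\rangle/\sigma$ with $Y,Y'$ symmetric. Their covariance is

$$y^T\Gamma y'=\langle M,Y'\rangle,\qquad M=2Y-\operatorname{Diag}(Y).$$

Both variables have unit variance, which gives $\|M\|^2\le2$ and $\|Y'\|\le1$. By hypothesis $(I-\Pi_{s'})Y'(I-\Pi_{s'})=0$, so $\langle M,Y'\rangle^2\le2\|M\Pi_{s'}\|^2$. Hence

$$\|\Gamma^Ty\|^2\le4\langle Q_{s,y},\Pi_{s'}\rangle,\qquad Q_{s,y}=M^2/2,\qquad\operatorname{Tr}Q_{s,y}\le1.\tag{9}$$

The matrix $Q_{s,y}$ does not depend on $s'$.

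Sum (9) over an orthonormal basis of vectors $y$. The spread condition and Jensen's inequality give $\mathbb E_{s'}e^{\|\Gamma\|^2}\le2^{4D/\lambda}$.

If $\|\Gamma\|_2>1/2$, then $\|\Gamma^Ty\|>1/4$ for some $y$ in a fixed $\frac12$-net of the sphere, of size at most $5^D$. By (9) and Markov's inequality, this happens for at most a fraction $2\cdot5^De^{-\lambda/64}\le\pi_0/n$ of the indices $s'$.

*Second moment.* If $\|\Gamma\|_2\le1/2$, the density of $(W_s\omega,W_{s'}\omega)$ is at most

$$(2\pi)^{-D}\det(I-\Gamma\Gamma^T)^{-1/2}\le(2\pi)^{-D}e^{\|\Gamma\|^2}.$$

Applying (8) to the stacked map, and using $\rho<1/n$, gives

$$\Pr[\mathcal E_s\cap\mathcal E_{s'}]\le(1+O(1/n))\,\pi_0^2\,e^{\|\Gamma\|^2}.$$

For the other pairs we use the bound $2\pi_0$. If $\mathcal Z$ counts the events that occur, then

$$\frac{\mathbb E\mathcal Z^2}{(\mathbb E\mathcal Z)^2}\le2^{4D/\lambda}+O(1/n)=1+O(1/\log n).$$

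The inequality $\Pr[\mathcal Z>0]\ge(\mathbb E\mathcal Z)^2/\mathbb E\mathcal Z^2$ concludes the proof. ∎

## C Proofs for Section 4

**Proof of Lemma 3.** Fix a large even constant $\Delta$, so that $\theta=3\sqrt\Delta$ satisfies $\theta+1\le\Delta/20$. By [7], for large $v$ there is a simple $\Delta$-regular graph on $v$ vertices with second eigenvalue at most $\theta$. By the Gilbert–Varshamov bound, there is a binary linear code of length $\Delta$, rate at least $2/3$ and distance at least $\Delta/20$.

Let $\mathcal S$ be the group of $\pm1$ edge labelings that form a codeword around every vertex. It has order $2^h$, with $h\ge v\Delta/2-v\Delta/3\ge v$.

For a vertex $a$, let $z_a:\mathcal S\to\{0,1\}$ indicate that some edge at $a$ has label $-1$, and let $n_a=\sum_{b\sim a}z_b$. If $z_a=1$, then $n_a\ge\theta+1$. The *view* at $a$ is the restriction of the labeling to the edges that meet a neighbor of $a$. The function

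$$\psi_a=z_a(n_a-\theta-1)+n_a/\Delta$$

depends only on this view. It vanishes on the all-ones view and is at least $1/\Delta$ on every other view.

Let $\mathcal X_a$ be the group of characters of $\mathcal S$ that depend only on the view at $a$. It has bounded size, and it spans all functions of the view. List the nontrivial characters in $\bigcup_a\mathcal X_a$ as $\chi_1,\dots,\chi_d$, and let $\chi_0=1$. They generate all characters, so we may assume that the first $h$ are independent. Identifying $s$ with $(\chi_i(s))_{i\ge1}$ gives item 1.

For $x=(x_0,\xi)$ and $f=\sum_if_i\chi_i$, put $x[f]=\sum_if_ix_i$. Let $\mathbf 1_{a,o}$ indicate that the view at $a$ equals $o$. Define

$$Q(x)=\theta\sum_ax[z_a]^2-\sum_a\sum_{b\sim a}x[z_a]\,x[z_b]+\sum_a\sum_{o\ne\mathbf 1}\psi_a(o)\,x[\mathbf 1_{a,o}]^2.$$

At $x=(1,s)$ we have $x[f]=f(s)$. Since $\sum_an_a=\Delta\sum_az_a$,

$$Q(1,s)=\sum_a(\theta z_a-z_an_a+\psi_a)(s)=0.$$

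Each term $x_ix_j$ of $Q$ has $\chi_i$ and $\chi_j$ in a common group $\mathcal X_a$, so $\chi_i\chi_j=\chi_l$ for some $l$. Let $N_l$ collect the terms with product $\chi_l$. Then $N_l(1,s)$ is a multiple of $\chi_l(s)$. These multiples sum to zero and characters are linearly independent, which proves item 2. Moreover,

$$N_0(x)+\sum_is_iN_i(x)=Q(x_0,s_1\xi_1,\dots,s_d\xi_d).$$

It therefore suffices to prove item 3 for $s=\mathbf 1$.

Every function $f$ appearing in $Q$ vanishes at $\mathbf 1$, so $Q$ depends only on $\xi'=\xi-x_0\mathbf 1$. For $\chi_i\in\mathcal X_a$, the function $1-\chi_i$ is twice a sum of boundedly many $\mathbf 1_{a,o}$ with $o\ne\mathbf 1$. Hence the last sum in $Q$ is at least a constant times $\|\xi'\|^2$.

By the eigenvalue bound, the first two sums together are at least $-(\Delta/v)\,x[\sum_az_a]^2$. Each $z_a$ is the average of $1-\chi$ over a subgroup of $\mathcal X_a$. So $\sum_az_a=c\sum_i\nu_i(1-\chi_i)$ for a probability vector $\nu$ and some $0<c\le v$, and $x[\sum_az_a]=-c\,\ell_{\mathbf 1}(\xi')$. Multiplying $Q$ by a constant gives item 3. ∎

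**Proof of Lemma 4.** Choose an even $l$ with $k\le k_0=2^{l/2+1}<2k$. There are real symmetric $k_0\times k_0$ matrices $E_1,\dots,E_l$ that anticommute and square to $I$: take the real forms of the Jordan–Wigner matrices. For $A\subset\{1,\dots,l\}$, let $E_A$ be the ordered product of the $E_i$ with $i\in A$.

Let $t=\lceil0.108\,l\rceil$, and consider sets of size $2t$. We have $E_A^TE_A=I$. If $|A\setminus B|=j$, then $E_A^TE_B$ is, up to sign, a product of $2j$ distinct generators. It is thus skew-symmetric when $j$ is odd.

Define the symmetric matrix

$$M_{AB}=\prod_{i=1}^t\Big(1-\frac{|A\setminus B|}{2i}\Big).$$

It has unit diagonal and entries bounded by $2^l$, and $M_{AB}=0$ when $|A\setminus B|$ is even and positive. Each row is a polynomial of degree $t$ in the indicator vector of $B$. The binary entropy of $0.108$ is below $0.494$, so

$$\operatorname{rank}M\le\sum_{i\le t}\binom li=o(k).$$

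Use a singular value decomposition to write $M_{AB}=\langle\psi_A,\theta_B\rangle$, with vectors of dimension $\operatorname{rank}M$ and norm $k^{O(1)}$.

The binary entropy of $0.216$ exceeds $0.752$, so there are more than $d$ sets of size $2t$ when $k$ is large. Index the coordinates of $\xi$ by $d$ of them, and put

$$\Psi(\xi)=\sum_A\sqrt{\nu_A}\,\xi_A\,\psi_A\otimes E_A,\qquad\Theta(\xi)=\sum_A\sqrt{\nu_A}\,\xi_A\,\theta_A\otimes E_A.$$

For $A\ne B$ we have $M_{AB}(E_A^TE_B+E_B^TE_A)=0$, so the cross terms of $\Psi(\xi)^T\Theta(\xi)$ cancel. Keeping the first $k$ columns gives the result, with $p=k_0\operatorname{rank}M$. ∎

**Proof of Theorem 1.** *Step 1: stationary points at $G=0$.* Put $\xi'=\xi-u_1s$ and $g'=g-su^T$. By Lemma 3, the form $A_i$ restricts on $K_s$ to $s_i(2u_1^2-P_i(u)/k)$, which has trace $s_i$.

By Lemma 4, $\Psi(s)^T\Theta(s)=I$, so $T_{z,\beta}$ vanishes on $K_s$. The restriction of $T'_{z,\beta}$ is

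$$\sum_j(\beta-\Theta(s)z)_j\,u_{a_j}u_{b_j},\tag{10}$$

which has trace zero. Thus the residue at $X_s=U_sU_s^T$ equals $s$ in group (a) and zero elsewhere. The corresponding matrix $S$ is

$$S_s=\Big(N_0+\sum_is_iN_i\Big)-\|\xi'\|^2+\frac1{2k}\sum_iP_i(g_i')+\|w\|^2.\tag{11}$$

It depends only on $(\xi',g',w)$, so $S_sU_s=0$.

It follows that $\langle C,X_s\rangle=-d$ and $F(X_s)=-d/2$. The average $\bar X=\mathbb E_sX_s$ has zero residue. So the SDP is feasible, and $F(\bar X)=-d$.

*Step 2: the map $J_s$.* The restrictions of group (c) span the diagonal forms in $u$. Modulo these, group (a) gives the $B_i$, group (b) with $z=0$ gives the $u_{a_j}u_{b_j}$, and group (d) gives the other monomials. Hence $J_s^*$ is onto, with a right inverse of norm $\mathrm{poly}$, and its kernel has dimension $k$.

Let $E_sz$ be the multiplier equal to $(z,\Theta(s)z)$ in group (b) and zero elsewhere. By (10), $\ker J_s^*$ is the range of $E_s$.

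*Step 3: the Hessian.* In the variables $(u,\xi',g',w)$, the part of $T_{z,\beta}$ that is linear in $(\xi',g')$ is

$$u_1\langle\Psi[g'],\ \beta-\Theta(s)z\rangle-\langle\Psi(\xi')u,\ \beta\rangle-\langle\Psi(s)u,\ \Theta(\xi')z\rangle.$$

For $\beta=\Theta(s)z$, the polarized identity of Lemma 4 reduces this to $-2\ell_s(\xi')\langle u,z\rangle$.

Write $\dot U=U_sZ+V$, and let $\ell\in\mathbb R^k$ list the values of $\ell_s(\xi')$ on the columns of $V$. There is a $\kappa_1=\mathrm{poly}$, independent of $\Lambda$, such that $\|E_s\|_2\le\kappa_1$ and

$$\big|\langle E_sz,\mathcal A^+(\dot X)\rangle+2\Lambda\langle\ell,z\rangle\big|\le\kappa_1\|V\|\|z\|,$$

$$\langle S_s,\dot U\dot U^T\rangle\ge\|V\|^2/\kappa_1-\kappa_1\|\ell\|^2.$$

In the first inequality, the error comes from $T'$, and $Z$ does not appear because the form vanishes on $K_s$. The second follows from (11) and Lemma 3.

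The first inequality gives $\|\ell\|\le\kappa_1(\|\mathcal A^+(\dot X)\|+\|V\|)/(2\Lambda)$. Take $\Lambda\ge2\kappa_1^2$. Then (5) yields

$$\nabla^2L^+(U_s)[\dot U,\dot U]\ge\|V\|^2/\kappa_1+\tfrac12\|\mathcal A^+(\dot X)\|^2.$$

Also, $\mathcal A^+(\dot X)$ differs from $J_s(Z+Z^T)$ by at most $\mathrm{poly}\cdot\|V\|$. By Step 2 and (6), the Hessian is at least $1/\mathrm{poly}$ on $\mathcal H$. Lemma 1 now provides exact SOSPs $U_s(G)$ of $L^+$.

*Step 4: the maps $\Phi_s$.* Let $f_1,\dots,f_q\in\mathbb R^{m+q}$ be the basis vectors of the auxiliary constraints. If the $j$th auxiliary monomial is $u_au_b$, put $M_j=e_ae_b^T+e_be_a^T$. No other restricted constraint contains this monomial, so $J_sM_j=f_j$.

By Step 2, for $U$ within $1/\mathrm{poly}$ of $U_s$ there is a unique decomposition

$$f_j=J(U)M_j(U)+E_s\rho_j(U).\tag{12}$$

Its terms and their first two derivatives are bounded by $\mathrm{poly}$, and $\rho_j(U_s)=0$. Define

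$$\Phi_s(G)=(r',\rho_1,\dots,\rho_q)\big(U_s(G)\big)\in\mathbb R^D,\qquad D=q(k+1).$$

By Lemma 1, the derivative of $\Phi_s$ at $0$ depends only on $GU_s$.

To see that this derivative is onto, differentiate (12) at $U_s$ and use $E_s^TJ_s=0$:

$$E_s^TE_s\,\dot\rho_j=-E_s^T\mathcal A^+(\dot UM_jU_s^T+U_sM_j\dot U^T).$$

We use three kinds of direction.

- The direction $\dot U=U_sM_j/2$ gives $\dot r'=e_j$ and $\dot\rho_1=\dots=\dot\rho_q=0$.
- Suppose $\dot U$ is supported on the $w$ coordinates, with $a$th column $w^{(a)}\in\mathbb R^{k\times k}$. Then $\dot r'=0$. For the auxiliary monomial $u_au_b$, the right side above is $-(w^{(a)})^Te_b-(w^{(b)})^Te_a$. These $q$ vectors can be prescribed independently.
- A direction $U_s\Omega$ with $\Omega$ skew-symmetric gives zero. So the preceding directions may be projected onto $\mathcal H$.

With item 2 of Lemma 1, this gives a right inverse of norm $\mathrm{poly}$.

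*Step 5: the subspaces are spread.* Let $\phi=(s_1,\dots,s_h)$. On the scaled coordinates, $U_s$ equals $k^2\phi\otimes I_k$. Its other rows have spectral norm $O(\sqrt d)$. Hence $\Pi_s$ is within $1/h$, in spectral norm, of $h^{-1}\phi\phi^T\otimes I_k$.

Given $Q\succeq0$ with $\operatorname{Tr}Q\le1$, let $Q'$ be the partial trace over $\mathbb R^k$ of its block on the scaled coordinates. Then $Q'\succeq0$ and $\operatorname{Tr}Q'\le1$. For a standard Gaussian vector $\omega$,

$$\mathbb E_\phi e^{\phi^TQ'\phi/4}=\mathbb E_{\omega,\phi}\,e^{\omega^TQ'^{1/2}\phi/\sqrt2}\le\mathbb E_\omega e^{\omega^TQ'\omega/4}=\det(I-Q'/2)^{-1/2}\le\sqrt2.$$

Since $\sqrt2\,e^{1/4}<2$, the family is $(h/4)$-spread. By Lemma 2, with probability $1-O(1/\log k)$ some $s$ satisfies

$$\|\Phi_s(G)\|\le\epsilon_0:=\mathrm{poly}\cdot\sigma\,e^{-c_2\sqrt k/q}.$$

*Step 6: removing the auxiliary constraints.* Let $U=U_s(G)$ for this $s$, and let $S^+$ be its matrix for $L^+$. Then $S^+U=0$ and $S=S^+-\mathcal A'^*(r')$. In particular, $\|\nabla L(U)\|\le\mathrm{poly}\cdot\epsilon_0$.

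Given a unit direction $\dot U$, let $y=\mathcal A'(\dot X)$ and

$$Y=\dot U-\tfrac12U\sum_jy_jM_j(U).$$

Then $\langle S^+,YY^T\rangle=\langle S^+,\dot U\dot U^T\rangle$. By (12),

$$\mathcal A^+(UY^T+YU^T)=\big(\mathcal A(\dot X),0\big)+E_s\sum_jy_j\rho_j(U).$$

Substituting into (5) gives

$$0\le\nabla^2L^+(U)[Y,Y]\le\nabla^2L(U)[\dot U,\dot U]+\mathrm{poly}\cdot\epsilon_0.$$

Finally, $\|G\|$ and $\|U-U_s\|$ are at most $\mathrm{poly}\cdot\sigma$. For $c_1$ large, Step 1 gives $F(UU^T)-F(\bar X)\ge d/2-1\ge1$. The trace penalty and $F(\tilde X)\le F(0)$ give $\operatorname{Tr}\tilde X\le\mathrm{poly}$. ∎

## D Proofs for Section 5

**Proof of Theorem 2.** Steps 1–3 concern the model problem. All their bounds are uniform in $\Lambda\ge1$.

*Step 1: stationary points at $G=0$.* On $K_s$, the form $A_i$ restricts to $(s_i/k)P_i(u)$, which has trace $s_i$. The residue at $U_s$ is thus $s_i-1$ in group (a) and zero elsewhere. The corresponding matrix $C+\sum_i(s_i-1)A_i$ is the form $S_s$ of (7).

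The linear forms

$$u,\qquad x,\qquad w,\qquad\sum_jv_{ij}-u\ \ (i\ge2),\qquad v_{ij}\ \ (j\ne s_i)$$

are a coordinate system with condition number $\mathrm{poly}$. In these coordinates, $S_s$ does not involve $u$ and is block diagonal, with eigenvalues of magnitude at least $1/(2k)$ in the other variables. So $S_sU_s=0$, and $\|V\|\le\mathrm{poly}\cdot\|S_s\dot U\|$ for $\dot U=U_sZ+V$.

The restrictions of group (c) span the diagonal forms. Modulo these, each other constraint of $\mathcal A^+$ gives its own monomial. Hence $J_s$ is bijective, with inverse of norm $\mathrm{poly}$.

Let $\dot r=\mathcal A^+(\dot X)$ and

$$Y=\nabla^2L^+(U_s)[\dot U]=2S_s\dot U+2(\mathcal A^+)^*(\dot r)U_s.$$

Then $U_s^TY=2J_s^*\dot r$. This bounds $\dot r$, then $V$, and then $Z+Z^T$ by $\mathrm{poly}\cdot\|Y\|$. By (6), Lemma 1 applies and gives stationary points $U_s(G)$ of $L^+$.

Differentiating the stationarity equation at $G=0$ and multiplying by $U_s^T$ shows that the residue has derivative

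$$G\mapsto-(J_s^*)^{-1}(U_s^TGU_s).\tag{13}$$

*Step 2: the Hessian of $L$.* Let $\dot x$ be the $x$-row of $\dot U$, and let $\dot U_\circ$ denote the other rows. At $U_s$, the $a$th constraint of group (b) has derivative $4\dot x_a$ plus a term of size at most $\mathrm{poly}\cdot\|\dot U_\circ\|$. By (5) and (7),

$$\nabla^2L(U_s)[\dot U,\dot U]\ge(8-2)\|\dot x\|^2-\mathrm{poly}\cdot\|\dot U_\circ\|^2.$$

For $\|G\|\le1/\mathrm{poly}$, the Hessian at $U_s(G)$ differs from this one by at most $1$ in operator norm. Hence

$$\nabla^2L(U_s(G))[\dot U,\dot U]\ge-\mathrm{poly}\cdot\|\dot U_\circ\|^2.\tag{14}$$

*Step 3: the subspaces are spread.* We have $\Pi_s=h^{-1}\phi\phi^T\otimes I_k$, where $\phi_{ij}$ indicates that $j=s_i$. Given $Q\succeq0$ with $\operatorname{Tr}Q\le1$, let $q_{ij}$ be the trace of its diagonal block at $v_{ij}$. Then $\sum q_{ij}\le1$ and

$$\langle Q,\Pi_s\rangle\le\frac1h\Big(\sum_i\sqrt{q_{i,s_i}}\Big)^2.$$

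Call $(i,j)$ *heavy* if $q_{ij}>t^{-1/2}$. There are at most $\sqrt t$ heavy pairs. If $N$ of the pairs $(i,s_i)$ are heavy, then

$$\langle Q,\Pi_s\rangle\le2N/h+2ht^{-1/2}.$$

The $s_i$ are independent and $\mathbb EN\le t^{-1/2}$, so $\mathbb E\,t^{N/4}\le\exp(t^{-1/4})$. For $\lambda=\frac18h\log t$, using $t\ge h^5$,

$$\mathbb E_se^{\lambda\langle Q,\Pi_s\rangle}\le\exp\big(t^{-1/4}+\tfrac14h^2t^{-1/2}\log t\big)\le2.$$

For large $m$ we have $h\ge m/2$, so $\lambda\ge m\log n/40$.

*Step 4: rescaling.* Let $\Sigma$ be diagonal, with entry $1/\Lambda$ at $x$ and $1$ elsewhere. The rescaled objective at $\Sigma U$, with perturbation $G$, equals $\Lambda^{-2}$ times the model objective at $U$, with perturbation $\Sigma G'\Sigma$, where $G'=\Lambda^2G$. Define

$$\Phi_s(G')=r'\big(U_s(\Sigma G'\Sigma)\big)\in\mathbb R^D.$$

We have $\|\Sigma\|_2\le1$ and $\Sigma U_s=U_s$. By (13), the hypotheses of Lemma 2 hold with some $\kappa=\mathrm{poly}$ independent of $\Lambda$.

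Choose $\Lambda^2=\kappa^{-8}/\sigma$, so that $G'$ has noise level $\kappa^{-8}$. By enlarging $c_1$, we can make $\Lambda$ exceed any fixed power of $n$. The rescaled data then satisfy $\|C\|_2=1$, $\|b\|\le1$ and $\|\mathcal A\|\le\mathrm{poly}$. The point indexed by $s=(1,\dots,1)$ is feasible.

By Lemma 2, with probability $1-O(1/\log n)$ some $s$ has

$$\|\Phi_s(G')\|\le\mathrm{poly}\cdot n^{-c_2m/D}.$$

The model gradient at that point is $-2\mathcal A'^*(r')U$, and its $x$-row is zero. So neither the gradient bound nor (14) is affected by rescaling $x$. Multiplying both by $\Lambda^{-2}=\kappa^8\sigma$ gives the stated $\epsilon$ and $\delta$.

*Step 5: the gap.* We now work in the rescaled problem. There $\|G\|_2\le1/10$, $F(0)\le1$, $F(UU^T)\ge-1$ and $\|U\|^2\le hk+1$. Every $X\succeq0$ satisfies

$$F(X)\ge-1.1\operatorname{Tr}X+\frac{(\operatorname{Tr}X-hk)^2}{2\Lambda^2},$$

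so $\operatorname{Tr}\tilde X\le3\Lambda^2$.

Let $X$ have a single nonzero entry, equal to $\Lambda^2$, in the diagonal position of $x$. Every constraint form except the trace vanishes on $X$. Thus

$$F(\tilde X)\le F(X)\le-0.9\Lambda^2+0.5\Lambda^2+1.$$

The gap is at least $0.4\Lambda^2-2$. For our choice of $\Lambda$, this exceeds $\frac1{10}(1+\operatorname{Tr}\tilde X+\|U\|^2)$. ∎
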